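\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib,amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The possible limits of a misspecified posterior for i.n.i.d response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine where the posterior can concentrate in a misspecified regression model with non-random covariates when the parameter space is not compact. The working densities are indexed continuously by a bounded interval, their log ratios have a square integrable envelope, the true density varies continuously with the covariate, and the design has a limiting distribution. A regression function is described by the empirical distribution of its graph over the design. For every prior whose sup-norm support contains the pointwise Kullback-Leibler minimizer $\theta^*$, this distribution concentrates on an explicit convex set: the measures whose entropic optimal transport cost to the true law of the response is at most that of $\theta^*$. No entropy, sieve or convexity condition is used. Conversely, if the covariates are distinct with a non-atomic limit and the parameter space is dense in the continuous functions, every point of this set is the almost sure limit for some prior of full support. This gives the exact worst limiting error over all priors. We also study when averages of the regression function remain consistent in location families. As an example, we show that with normal errors, Gaussian process quantile regression with unknown scale and length scale can converge to a limit that does not depend on the quantile level.
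\end{abstract}

\section{Introduction}

Regression models are often fitted with a likelihood that is chosen for convenience. One observes independent but not identically distributed (i.n.i.d) responses $Y_i$ at covariate values $x_i$, and wishes to learn a feature $\theta^*(x)$ of their distribution, such as a mean or a quantile. One then picks working densities $f_t$ whose Kullback-Leibler (KL) divergence from the truth at $x$ is smallest at $t=\theta^*(x)$, puts a prior on the function $\theta$, and proceeds as if $Y_i\sim f_{\theta(x_i)}$. Quantile regression with the asymmetric Laplace density \citep{YM} is a leading case. \citet{SR14} showed that the posterior concentrates at $\theta^*$, with no condition on the convex hull of the family, when $\theta$ ranges over a sup-norm compact set. Nonparametric priors seldom live on compact sets, and without such a restriction the posterior may go elsewhere. The question is where it can go.

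This note gives an exact answer when $t$ ranges over a bounded interval. Posterior draws may oscillate from one design point to the next, so that near $x$ they are described by a distribution $\nu_x$ of values. To such a description we attach the number
\[
D(\nu)=\int \inf_{T\sim\nu_x,\;Y\sim p_x}\Big\{E\log\frac{f_{\theta^*(x)}(Y)}{f_T(Y)}+I(T;Y)\Big\}\,G(dx).
\]
Here $p_x$ is the true density, $G$ is the limiting design distribution, $I$ is mutual information, and the infimum is over couplings. Without oscillation, $D$ is the usual excess KL divergence. With oscillation it can be negative. Under continuity and moment assumptions, every prior with $\theta^*$ in its support has a posterior that concentrates on $\{D\le0\}$ (theorem \ref{thm:outer}). If the design points are distinct, $G$ has no atoms and the parameter space is dense, each point of $\{D\le0\}$ is the limit for some such prior (theorem \ref{thm:inner}). These results describe the range of limits over all priors. They do not say which limit a given prior selects, and the priors in the converse depend on the truth and the design.

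Earlier work on misspecification has mostly sought sufficient conditions for concentration at the KL minimizer. It starts with \citet{Berk}. Infinite dimensional models are treated by \citet{KV}, \citet{Shalizi}, \citet{DW}, \citet{RSM} and recently \citet{Mildner}, and rates for quantile regression by \citet{SR18}. For non-convex models these results control the complexity of the prior through compactness, entropy, summability or sieves. Counterexamples show that some control is needed: see \citet{DF} and \citet{BSW} for correct models, and \citet{GL} for misspecified classification. \citet{GO} attribute the failure under misspecification to mixtures that fit better than any member of the model. The closest quantitative results known to us concern binary classification, where \citet{GL} bound the limiting error and \citet{ZS} find the exact worst case for two-part minimum description length rules. We know of no earlier description of the set of posterior limits for a general working family.

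Our upper bound uses no covering of the parameter space. It multiplies the likelihood ratio by a subexponential factor that depends only on the data, in the spirit of the tests of \citet{Schwartz}. The best factor comes from the dual of the entropic transport, or Schr\"odinger, problem \citep{Leonard,Nutz}. The link between that problem and mixture likelihoods was observed by \citet{RW}. The converse rests on a change of measure familiar from lossy source coding \citep{DK}.

Section \ref{sec:bounded} identifies the limit set and draws its consequences. Section \ref{sec:location} turns to location families, where we ask whether averaging repairs the posterior and find the limit for a standard Gaussian process prior. The longer proofs are in section \ref{sec:proofs}.

\section{The case of a bounded parameter}
\label{sec:bounded}

Let $x_1,x_2,\ldots$ be fixed points of a compact metric space $\cX$. The responses take values in a Euclidean space and are independent, with $Y_i$ having density $p_{x_i}$ with respect to a $\sigma$-finite measure. We write $E_x$ for expectation under $p_x$, and ``a.s.'' refers to the true law of $(Y_i)$. Let $\cT=[-M,M]$ with $M>0$, and let $\cC$ be the space of continuous functions from $\cX$ to $\cT$ with the sup-norm. The prior $\Pi$ lives on a Borel set $\Theta\subseteq\cC$. The functions $f_t$, $t\in\cT$, need not integrate to one, so tempered and loss-based posteriors are included.

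\begin{assumption}\label{a:reg}
$f_t(y)$ is positive, measurable in $y$ and continuous in $t$. The map $x\mapsto p_x$ is continuous in $L_1$. The envelope $h(y)=\sup_{s,t}\log\{f_s(y)/f_t(y)\}$ satisfies $\sup_xE_xh^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:min}
There is $\theta^*\in\cC$ such that $E_x\log(f_{\theta^*(x)}/f_t)>0$ whenever $t\ne\theta^*(x)$.
\end{assumption}

\begin{assumption}\label{a:design}
$n^{-1}\sum_{i\le n}\delta_{x_i}$ converges weakly to a probability measure $G$.
\end{assumption}

Put $\omega_\delta(y)=\sup_{|s-t|\le\delta}\log\{f_s(y)/f_t(y)\}$. By the Cauchy-Schwarz inequality, $x\mapsto E_xg$ is continuous whenever $|g|\le h$. Dini's theorem then gives
\begin{equation}\label{eq:omega}
\sup_xE_x\omega_\delta\to0\quad\text{as }\delta\to0 .
\end{equation}
In particular $E_x\log(f_s/f_t)$ is continuous in $(x,s,t)$. In the proofs for this section, the strong law of large numbers (SLLN) is applied to independent variables with bounded variances.

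Let $\cM$ and $\cP$ be the compact spaces of probability measures on $\cT$ and on $\cX\times\cT$, each with the bounded Lipschitz metric $\dist$. We record a function $\theta$ through
\[
\nu_{n,\theta}=\frac1n\sum_{i=1}^n\delta_{(x_i,\theta(x_i))}\in\cP .
\]
Local averages of $\theta$, its mean absolute error and its coverage of new responses are all integrals against $\nu_{n,\theta}$. For $A\subseteq\cP$, the posterior probability that $\nu_{n,\theta}\in A$ is
\[
\Pi_n(A)=\frac{R_n(A)}{R_n(\cP)},\qquad
R_n(A)=\int_{\{\nu_{n,\theta}\in A\}}L_n(\theta)\,d\Pi(\theta),\qquad
L_n(\theta)=\prod_{i=1}^n\frac{f_{\theta(x_i)}(Y_i)}{f_{\theta^*(x_i)}(Y_i)} .
\]
We also write $\Pi_n$ for the posterior of $\theta$ itself. For $\mu\in\cM$ define
\begin{equation}\label{eq:Dx}
D_x(\mu)=\inf\Big\{E\log\frac{f_{\theta^*(x)}(Y)}{f_T(Y)}+I(T;Y):\ T\sim\mu,\ Y\sim p_x\Big\},
\end{equation}
where $I(T;Y)$ is the KL divergence of the joint law from the product of its marginals. Let $\cP_G$ be the set of $\nu\in\cP$ with first marginal $G$, written $\nu(dx,dt)=G(dx)\nu_x(dt)$. Set
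\[
D(\nu)=\int D_x(\nu_x)\,G(dx)\ \text{ on }\cP_G,\qquad D=\infty\ \text{ elsewhere},\qquad \cB=\{\nu: D(\nu)\le0\}.
\]
If $\nu_x=\delta_{\theta(x)}$ with $\theta\in\cC$, we write $D(\theta)$. This is positive unless $\theta=\theta^*$ $G$-almost everywhere, and $n^{-1}\log L_n(\theta)\to-D(\theta)$ a.s.

The denominator of the posterior is handled in the usual way.

\begin{proposition}\label{p:den}
Under assumptions \ref{a:reg} to \ref{a:design}, if $\theta^*$ is in the support of $\Pi$, then $\liminf n^{-1}\log R_n(\cP)\ge0$ a.s.
\end{proposition}
\begin{proof}
We have $R_n(\cP)\ge\Pi(\|\theta-\theta^*\|_\infty\le\delta)\exp\{-\sum_{i\le n}\omega_\delta(Y_i)\}$. Apply the SLLN and \eqref{eq:omega}.
\end{proof}

The next proposition bounds the numerator with no condition on the prior. It is proved in section \ref{sec:proofs}.

\begin{proposition}\label{p:num}
Under assumptions \ref{a:reg} to \ref{a:design}, $D$ is convex, lower semicontinuous, and bounded on $\cP_G$. For every prior and every closed $F\subseteq\cP$,
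\[
\limsup_n\frac1n\log R_n(F)\le-\inf_FD\quad\text{a.s.}
\]
The same holds for any probability law on sequences $(t_i)\in\cT^{\mathbb N}$, with $t_i$ in place of $\theta(x_i)$.
\end{proposition}

\begin{theorem}\label{thm:outer}
Suppose assumptions \ref{a:reg} to \ref{a:design} hold and $\theta^*$ is in the support of $\Pi$. Then $\limsup n^{-1}\log\Pi_n(F)\le-\inf_FD$ a.s.\ for every closed $F$. The set $\cB$ is compact and convex, and $\Pi_n(U)\to1$ a.s.\ for every open $U\supseteq\cB$.
\end{theorem}
\begin{proof}
Combine the two propositions. For the last claim, $D$ is lower semicontinuous and positive on the compact set $U^c$, so its infimum there is positive.
\end{proof}

If $\Theta$ is compact, limits of $\nu_{n,\theta}$ are graphs of members of $\Theta$. When $G$ has full support, the only such graph in $\cB$ is that of $\theta^*$, and we obtain sup-norm consistency as in \citet{SR14}. The next assumption describes the opposite situation. It allows, for instance, all polynomials with values in $\cT$ when $\cX$ is a cube.

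\begin{assumption}\label{a:rich}
The $x_i$ are distinct, $G$ has no atoms, and $\Theta$ is dense in $\cC$.
\end{assumption}

\begin{theorem}\label{thm:inner}
Suppose assumptions \ref{a:reg} to \ref{a:rich} hold, and let $\nu\in\cP_G$. There is a prior on $\Theta$, not depending on $n$ and with support $\cC$, such that for every neighborhood $U$ of $\nu$:
\begin{itemize}
\item[(a)] if $D(\nu)\le0$, then $\Pi_n(U)\to1$ a.s.;
\item[(b)] if $D(\nu)>0$, then $\liminf n^{-1}\log\Pi_n(U)\ge-D(\nu)$ a.s.
\end{itemize}
\end{theorem}

The proof is in section \ref{sec:proofs}. Thus $\cB$ is exactly the set of possible limits, boundary included, and the exponent in theorem \ref{thm:outer} cannot be improved.

To compute with $\cB$, let $f_\mu=\int f_t\,\mu(dt)$ and $K_x(\mu)=E_x\log(f_{\theta^*(x)}/f_\mu)$. Lemma \ref{l:basic} shows that $D_x(\mu)$ is continuous in $(x,\mu)$ and that
\begin{equation}\label{eq:EM}
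K_x(\mu)\le D_x(\mu),\qquad D_x(\mu')\le K_x(\mu),\quad\text{where }\mu'(dt)=E_x[f_t/f_\mu]\,\mu(dt).
\end{equation}

\begin{corollary}\label{c:worst}
Suppose assumptions \ref{a:reg} to \ref{a:rich} hold. For a continuous function $\ell$ on $\cX\times\cT$, let
\[
V(\ell)=\inf_{\lambda>0}\ \lambda\int\max_{\mu\in\cM}E_x\log\Big\{\int e^{\ell(x,t)/\lambda}\frac{f_t}{f_{\theta^*(x)}}\,\mu(dt)\Big\}\,G(dx).
\]
For every prior with $\theta^*$ in its support and every $\epsilon>0$,
\[
\Pi_n\Big(\frac1n\sum_{i\le n}\ell(x_i,\theta(x_i))>V(\ell)+\epsilon\Big)\to0\quad\text{a.s.}
\]
For some such prior, the posterior of this average concentrates at $V(\ell)$ a.s.
\end{corollary}
\begin{proof}
By the two theorems it suffices to show that $V(\ell)=\max_{\cB}\int\ell\,d\nu$. By Sion's minimax theorem, this maximum is $\inf_{\lambda>0}\max_{\cP_G}\{\int\ell\,d\nu-\lambda D(\nu)\}$. Measurable selection lets us maximize separately at each $x$. By \eqref{eq:EM}, $\min D_x=\min K_x$. The proof of \eqref{eq:EM} is unchanged if $f_t$ is multiplied by $e^{\ell(x,t)/\lambda}$ while the reference $f_{\theta^*(x)}$ is kept. This replaces $D_x(\mu)$ by $D_x(\mu)-\int\ell\,d\mu/\lambda$ and gives the formula.
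\end{proof}

The next corollary shows that the convex hull cannot be avoided on a dense parameter space. Call the posterior consistent if $\Pi_n(n^{-1}\sum_{i\le n}|\theta(x_i)-\theta^*(x_i)|>\epsilon)\to0$ a.s.\ for all $\epsilon>0$.

\begin{corollary}\label{c:hull}
Under assumptions \ref{a:reg} to \ref{a:rich}, the posterior is consistent for every prior with $\theta^*$ in its support if and only if, for $G$-almost every $x$, $K_x(\mu)>0$ for all $\mu\ne\delta_{\theta^*(x)}$.
\end{corollary}
\begin{proof}
Consistency for all such priors means that $\cB$ contains only the graph of $\theta^*$. The condition implies this by the first inequality in \eqref{eq:EM}. Suppose it fails. Since $\mu'$ is equivalent to $\mu$, the second inequality gives an $\epsilon>0$ for which the compact set $\{\mu: D_x(\mu)\le0,\ \int|t-\theta^*(x)|\,d\mu\ge\epsilon\}$ is non-empty on a set of $x$ of positive measure. Select $\nu_x$ measurably from it there, and put $\nu_x=\delta_{\theta^*(x)}$ elsewhere. This is a second point of $\cB$.
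\end{proof}

If the $f_t$ are densities and $p_x=f_{\theta^*(x)}$, then \eqref{eq:EM} gives $\cB=\{\nu\in\cP_G: f_{\nu_x}=p_x\text{ for almost every }x\}$. Theorem \ref{thm:outer} is then a fixed design form of Schwartz's weak consistency theorem. Theorem \ref{thm:inner} adds that every oscillation which reproduces the true density occurs as a limit, which is the phenomenon behind the example of \citet{DF}.

In the sense of category used by \citet{Freedman}, a typical prior visits all of $\cB$.

\begin{corollary}\label{c:generic}
Suppose assumptions \ref{a:reg} to \ref{a:rich} hold with $\Theta=\cC$. Outside a meager set in the weak topology, every prior has full support and satisfies $\limsup_n\Pi_n(U)=1$ a.s.\ for every open $U$ that meets $\cB$.
\end{corollary}
\begin{proof}
Fix such a $U$ from a countable base and an integer $k$. Let $O$ be the set of priors with $E\,\Pi_n(U)>1-1/k$ for some $n\ge k$. For fixed data, $L_n$ is positive, bounded and continuous on $\cC$. So $\Pi_n(U)$ is lower semicontinuous in $\Pi$, and $O$ is open by Fatou's lemma. Finitely supported priors $\Pi'$ on $\{\theta:D(\theta)>0\}$ are dense, and $\int L_n\,d\Pi'$ is exponentially small a.s. Let $\Pi^\nu$ be the prior of theorem \ref{thm:inner} for some $\nu\in U\cap\cB$. By proposition \ref{p:den}, $(1-\gamma)\Pi'+\gamma\Pi^\nu\in O$ for all $\gamma\in(0,1)$, so $O$ is dense. Intersect over $U$ and $k$, and with the dense $G_\delta$ set of priors of full support.
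\end{proof}

\subsection{Example: normal regression with a wrong variance.}

Let $f_t$ be $N(t,\sigma^2)$ and $p_x$ be $N(\theta^*(x),J\sigma^2)$. Then
\[
E_x[f_t/f_{\theta^*(x)}]=\exp\{(J-1)(t-\theta^*(x))^2/(2\sigma^2)\}.
\]
If $J\le1$, Jensen's inequality and the identifiability of normal mixtures verify the condition of corollary \ref{c:hull}. Let $J>1$. The quantity minimized in \eqref{eq:Dx} equals
\[
E\,\mathrm{KL}\big(\mathrm{law}(Y\mid T)\,\|\,f_T\big)-\tfrac12(J-1-\log J),
\]
and the first term is at least $(EY-ET)^2/(2\sigma^2)$. Hence the average bias $b=\int(t-\theta^*(x))\,d\nu$ of any $\nu\in\cB$ satisfies
\[
b^2\le\sigma^2(J-1-\log J).
\]
To see that this is sharp as $M\to\infty$, take independent $V\sim N(0,(J-1)\sigma^2)$ and $e\sim N(0,\sigma^2)$, and put $T=\theta^*(x)+b+V$ and $Y=\theta^*(x)+V+e$. The first term is then $b^2/(2\sigma^2)$. Clipping $T$ to $\cT$ does not increase $I(T;Y)$, and its effect on $ET$ and $E(Y-T)^2$ vanishes as $M\to\infty$.

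\subsection{Example: Bayesian quantile regression with a fixed scale.}

Let $\rho_\tau(u)=u(\tau-1_{u\le0})$, and let $f_t$ be the asymmetric Laplace density (ALD)
\begin{equation}\label{eq:ald}
f_t(y)=\frac{\tau(1-\tau)}{\sigma}\exp\{-\rho_\tau(y-t)/\sigma\}.
\end{equation}
Suppose $Y_i=\theta^*(x_i)+\varepsilon_i$, with $\theta^*$ continuous and $|\theta^*|<M$. Let the errors be i.i.d.\ with $\tau$-quantile $0$ and a Lebesgue density $p$ that is continuous and positive at $0$. Assumptions \ref{a:reg} and \ref{a:min} hold, since $h\le2M/\sigma$. Assume \ref{a:design} and \ref{a:rich} as well. A second order expansion gives
\[
E_x\frac{f_{\theta^*(x)+u}}{f_{\theta^*(x)}}=1+\frac{u^2}{2\sigma}\Big\{\frac{\tau(1-\tau)}{\sigma}-p(0)\Big\}+o(u^2).
\]
If $\sigma<\tau(1-\tau)/p(0)$, moving a little mass from $\theta^*(x)$ to a nearby point makes $K_x$ negative, so $\min D<0$. By convexity, $\cB$ then contains $(1-\gamma)\nu+\gamma\nu'$ for a minimizer $\nu$, every $\nu'\in\cP_G$ and all small $\gamma$. Taking $\ell(x,t)=P_x(Y\le t)$, we see that the possible limits of the coverage of new responses fill an interval of positive length.

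This happens at the KL-optimal scale $\sigma=E\rho_\tau(\varepsilon)$ for \emph{every} log-concave $p$ that is not itself of the form \eqref{eq:ald}. Indeed, both tail functions of $p$ are log-concave, so for $u>0$,
\[
P(\varepsilon>u)\le(1-\tau)e^{-p(0)u/(1-\tau)},\qquad P(\varepsilon<-u)\le\tau e^{-p(0)u/\tau}.
\]
Integration gives $E\rho_\tau(\varepsilon)\le\tau(1-\tau)/p(0)$, with equality only for an ALD.

\section{The case of a location family}
\label{sec:location}

One may hope that the oscillations disappear on averaging, at least if the prior lets the level of $\theta$ move freely. We show that, in a broad class of location families, this is a special property of the normal likelihood. In this section $\theta$ is any real continuous function on $\cX$, the $x_i$ are distinct, and $f_t(y)=f(y-t)$. The assumptions of section \ref{sec:bounded} are not in force.

\begin{assumption}\label{a:loc}
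$f=e^{-\rho}$ is a density on $\mathbb R$, where $\rho$ is convex and $\rho(y)\le C(1+y^2)$. Its characteristic function $\hat f$ has no real zeros.
\end{assumption}

The normal, logistic and asymmetric Laplace densities qualify. We use the argument of \citet{Schwartz} in the following form.

\begin{lemma}\label{l:test}
Let $q_\vartheta$ be the working joint density of ${\bf Y}=(Y_1,\ldots,Y_n)$ under a parameter $\vartheta$, and let $q_0$ be the true one. Suppose that
\begin{equation}\label{eq:rich}
\liminf_n\frac1n\log\int\frac{q_\vartheta({\bf Y})}{q_0({\bf Y})}\,d\Pi(\vartheta)\ge0\quad\text{a.s.}
\end{equation}
If the measurable event $\{(\vartheta,{\bf Y})\in B_n\}$ has probability at most $Ce^{-cn}$ under $q_\vartheta$, for some $c>0$ and all $\vartheta$, then $\Pi_n(\vartheta:(\vartheta,{\bf Y})\in B_n)\to0$ a.s.
\end{lemma}
\begin{proof}
The numerator $\int1_{B_n}q_\vartheta/q_0\,d\Pi$ has expectation at most $Ce^{-cn}$. Use Markov's inequality, the Borel-Cantelli lemma and \eqref{eq:rich}.
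\end{proof}

\begin{theorem}\label{thm:avg}
Suppose assumption \ref{a:loc} holds. Consider priors of the form $\theta=\theta_1+Zg$, where $g$ is a fixed continuous function and $Z\sim N(0,1)$ is independent of the random continuous function $\theta_1$.
\begin{itemize}
\item[(a)] Let $f$ be $N(0,\sigma^2)$, and let the $Y_i$ have bounded variances and means $\theta^*(x_i)$, with $\theta^*$ continuous. For every such prior and every $M_n\to\infty$,
\[
\Pi_n\Big(\Big|\frac1n\sum_{i\le n}g(x_i)\{\theta(x_i)-\theta^*(x_i)\}\Big|>\frac{M_n}{\sqrt n}\Big)\to0\quad\text{in probability.}
\]
\item[(b)] Let $f$ be non-normal. There are i.i.d.\ responses with finite variance whose KL minimizer $\theta^*$ is a non-zero constant, and such a prior with $g\equiv1$ and $\theta^*$ in its support, for which the posterior of $n^{-1}\sum_{i\le n}\theta(x_i)$ concentrates at $0$ a.s.
\end{itemize}
\end{theorem}

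Part (a) is elementary, and the device of a normal summand is known from semiparametric problems \citep{RV}. The proof of the theorem is in section \ref{sec:proofs}.

\subsection{Example: Gaussian process quantile regression.}

The priors above were built for the purpose, but oscillating limits also arise from ordinary ones. Take the likelihood \eqref{eq:ald} with unknown $\sigma$, on $\cX\subset\mathbb R^d$, and the prior
\[
\theta(x)=m(x)+aW(x/\lambda).
\]
Here $m$ is a random continuous trend. The process $W$ is centered, stationary and Gaussian, with continuous paths, unit variance and correlation $O(\|x\|^{-d-1})$, as for the Mat\'ern and squared exponential kernels. The quantities $m,a,\lambda,\sigma,W$ are independent.

\begin{theorem}\label{thm:gp}
Let $Y_i\sim N(m_0(x_i),s^2)$ with $s>0$, and suppose $\|x_i-x_j\|\ge c_0n^{-1/d}$ for some $c_0>0$ and all $i<j\le n$. Suppose that $m_0$, $s$ and $0$ lie in the supports of the priors of $m$, $a$ and $\sigma$, and that $\log\Pi(\lambda\le u)=o(u^{-d})$ as $u\to0$. Then for every $\tau\in(0,1)$ and $\epsilon>0$,
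\[
\Pi_n\Big(\sigma\le\epsilon,\ \frac1n\sum_{i\le n}|Y_i-\theta(x_i)|\le\epsilon\Big)\to1\quad\text{a.s.}
\]
\end{theorem}

The condition on $\lambda$ holds for gamma and log-normal priors. If $m_0$ is linear, $m$ may be a linear trend with normal coefficients. By the SLLN, weighted averages of $\theta$ over the design then approach those of the \emph{mean} $m_0$, whatever $\tau$ is. Also, $P_{x_i}(Y\le t)$ is Lipschitz in $t$ and is uniformly distributed at $t=Y_i$. So the expected fraction of new responses at the design points that fall below a posterior draw tends to $1/2$. On the empirical side, \citet{Fasiolo} report inaccurate additive quantile fits when the scale is chosen by marginal likelihood.

\section{Details of proofs}
\label{sec:proofs}

Put $c(t,y)=\log\{\sup_sf_s(y)/f_t(y)\}$, so that $0\le c(t,y)\le h(y)$. Then
\[
D_x(\mu)=w_x(\mu)-E_xc(\theta^*(x),Y),\qquad w_x(\mu)=\inf_{T\sim\mu,\;Y\sim p_x}\{Ec(T,Y)+I(T;Y)\}.
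\]
We use two known facts. The first is the variational inequality $\int g\,dQ-\mathrm{KL}(Q\|P)\le\log\int e^g\,dP$. The second is the existence of Schr\"odinger potentials \citep[section 4]{Nutz}: since $c\ge0$ is integrable under $\mu\otimes p_x$, the infimum $w_x(\mu)$ is attained by a coupling with density
\begin{equation}\label{eq:pot}
q(t,y)=e^{a(t)+b(y)-c(t,y)}\quad\text{relative to }\mu\otimes p_x,\qquad a\in L_1(\mu),\ b\in L_1(p_x).
\end{equation}
In particular $w_x(\mu)=\int a\,d\mu+E_xb$. The marginal constraints say that $e^{-a(t)}=E_xe^{b(Y)-c(t,Y)}$ and $e^{-b(y)}=\int e^{a(t)-c(t,y)}\mu(dt)$ almost everywhere.

\begin{lemma}\label{l:basic}
$D_x(\mu)$ is continuous on $\cX\times\cM$ and convex in $\mu$, and \eqref{eq:EM} holds.
\end{lemma}
\begin{proof}
Let $(T,Y)$ couple $\mu$ and $p_x$, and let $\tilde\mu$ be at Prokhorov distance less than $\delta$ from $\mu$. Build a Markov chain $\tilde T-T-Y-\tilde Y$ with $\tilde T\sim\tilde\mu$, $\tilde Y\sim p_{\tilde x}$, $P(|T-\tilde T|>\delta)\le\delta$ and $P(Y\ne\tilde Y)\le\|p_x-p_{\tilde x}\|_1$. The data processing inequality gives $I(\tilde T;\tilde Y)\le I(T;Y)$. Moreover
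\[
c(\tilde T,\tilde Y)\le c(T,Y)+\omega_\delta(Y)+h(\tilde Y)\,1\{Y\ne\tilde Y\text{ or }|T-\tilde T|>\delta\}.
\]
Hence $w_{\tilde x}(\tilde\mu)\le w_x(\mu)+E_x\omega_\delta+C(\delta+\|p_x-p_{\tilde x}\|_1)^{1/2}$. Continuity follows from \eqref{eq:omega} and symmetry. Convexity holds because $I(T;Y)$ is convex in the joint law when the law of $Y$ is fixed.

The variational inequality, applied to the law of $T$ given $Y$ with reference measure $\mu$, gives $D_x(\mu)\ge K_x(\mu)$. Next, given $Y=y$, draw $T$ from $f_t(y)\mu(dt)/f_\mu(y)$. Then $T\sim\mu'$ and $I(T;Y)=E\log\{f_T(Y)/f_\mu(Y)\}-\mathrm{KL}(\mu'\|\mu)$. So $D_x(\mu')\le K_x(\mu)$.
\end{proof}

The next lemma supplies the factor by which we multiply the likelihood ratio.

\begin{lemma}\label{l:dual}
Let $\nu\in\cP_G$ and $r<D(\nu)$. There are a continuous $\varphi$ on $\cX\times\cT$ and a measurable $\xi(x,y)$, with $E_x\xi(x,Y)=0$ and $\sup_xE_x\xi(x,Y)^2<\infty$, such that $\int\varphi\,d\nu>r$, $\int\varphi\,d\tilde\nu\le D(\tilde\nu)$ for all $\tilde\nu\in\cP$, and
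\begin{equation}\label{eq:tilt}
E_x\Big[\frac{f_t(Y)}{f_{\theta^*(x)}(Y)}\,e^{\xi(x,Y)}\Big]\le e^{-\varphi(x,t)}\quad\text{for all }x,t.
\end{equation}
\end{lemma}
\begin{proof}
For a bounded measurable $b$, put $\bar b(x)=E_x[b(Y)-c(\theta^*(x),Y)]$ and
\[
\xi_b(x,y)=b(y)-c(\theta^*(x),y)-\bar b(x),\qquad \varphi_b(x,t)=\bar b(x)-\log E_xe^{b(Y)-c(t,Y)} .
\]
This pair satisfies \eqref{eq:tilt} with equality. The function $\varphi_b$ is continuous, because $e^{b-c}$ is bounded, positive and continuous in $t$. We claim that
\begin{equation}\label{eq:sup}
D_x(\mu)=\sup_b\int\varphi_b(x,t)\,\mu(dt).
\end{equation}
The variational inequality for the law of $Y$ given $T$ shows that the left side is at least the right. For the reverse, take $a,b$ from \eqref{eq:pot} and clip $b$ to $[-k,k]$, obtaining $b_k$. Then $E_xb_k\to E_xb$ and $\log E_xe^{b_k(Y)-c(t,Y)}\le\log(e^{-a(t)}+e^{-k})$. The $\mu$-integral of the last function tends to $-\int a\,d\mu$, which proves \eqref{eq:sup}.

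Let $\gamma>0$. By lemma \ref{l:basic} and the compactness of $\cX\times\cM$, finitely many functions $b^1,\ldots,b^N$ attain \eqref{eq:sup} to within $\gamma$ at every $(x,\mu)$. Partition $\cX$ into Borel sets according to which $b^j$ is best at $(x,\nu_x)$. Approximate their indicators in $L_1(G)$ by a continuous partition of unity $\chi_1,\ldots,\chi_N$, and put
\[
\varphi=\sum_j\chi_j(x)\varphi_{b^j},\qquad \xi=\sum_j\chi_j(x)\xi_{b^j}.
\]
For a close enough approximation, $\int\varphi\,d\nu>D(\nu)-2\gamma$, which exceeds $r$ when $\gamma$ is small. The bound for general $\tilde\nu$ follows from \eqref{eq:sup}, and \eqref{eq:tilt} follows from H\"older's inequality.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:num}]
Convexity and boundedness follow from lemma \ref{l:basic}. By lemma \ref{l:dual}, $D$ is a supremum of continuous functions on the closed set $\cP_G$, so it is lower semicontinuous.

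Let $r<\inf_FD$ and $\nu\in F$. If $\nu\notin\cP_G$, some neighborhood $U$ of $\nu$ contains no $\nu_{n,\theta}$ for large $n$, by assumption \ref{a:design}. If $\nu\in\cP_G$, take $\varphi,\xi$ from lemma \ref{l:dual} and let $U=\{\tilde\nu:\int\varphi\,d\tilde\nu>r\}$. By independence and \eqref{eq:tilt},
\[
S_n=\int L_n(\theta)\exp\Big\{\sum_{i\le n}\xi(x_i,Y_i)+\sum_{i\le n}\varphi(x_i,\theta(x_i))\Big\}\,d\Pi(\theta)
\]
has expectation at most one. So $S_n\le n^2$ eventually, a.s. By the SLLN,
\[
R_n(U)\le S_n\exp\Big\{-nr-\sum_{i\le n}\xi(x_i,Y_i)\Big\}\le e^{-nr+o(n)}\quad\text{a.s.}
\]
Finitely many such neighborhoods cover $F$. Let $r\uparrow\inf_FD$. The argument used $\theta$ only through the values $\theta(x_i)$.
\end{proof}

For theorem \ref{thm:inner} we first build a random sequence, and then turn it into continuous functions. We twice use the following consequence of Egorov's theorem and the Borel-Cantelli lemma: if $X_n\to0$ a.s., there are constants $\gamma_n\to0$ with $|X_n|\le\gamma_n$ eventually, a.s. For a sequence $t=(t_i)$, define $\nu_{n,t}$ and $L_n(t)$ with $t_i$ in place of $\theta(x_i)$.

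\begin{lemma}\label{l:seq}
Let $\nu\in\cP_G$. There are a probability law $\Lambda$ on $\cT^{\mathbb N}$ and constants $\gamma_n\to0$ with the following property. If
\[
A_n=\{t:\dist(\nu_{n,t},\nu)\le\gamma_n\},\qquad H_n=\bigcap_{k:\ \sqrt{\log n}\le k\le n}A_k ,
\]
then both $n^{-1}\log\int_{H_n}L_n\,d\Lambda$ and $n^{-1}\log\int_{A_n}L_n\,d\Lambda$ tend to $-D(\nu)$ a.s.
\end{lemma}
\begin{proof}
Since $\cM$ is convex, there are continuous maps $x\mapsto\mu^k_x$ that converge to $x\mapsto\nu_x$ in $G$-probability. For each $k$, the empirical law of the pairs $(x_i,\mu^k_{x_i})$ tends to the law of $(x,\mu_x^k)$ under $G$. Choose $n_k$ with $n_{k+1}>kn_k$ such that the distance is below $1/k$ for all $n\ge n_k$. Put $\mu_i=\mu^k_{x_i}$ for $n_k<i\le n_{k+1}$, and choose the first $n_1$ terms arbitrarily. Then the empirical law of $(x_i,\mu_i)$ tends to the law of $(x,\nu_x)$. With lemma \ref{l:basic}, this gives
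\[
\frac1n\sum_{i\le n}\delta_{x_i}\otimes\mu_i\to\nu,\qquad \frac1n\sum_{i\le n}w_{x_i}(\mu_i)\to\bar w:=\int w_x(\nu_x)\,G(dx).
\]
Let $\Lambda=\bigotimes_i\mu_i$. By the SLLN, $\nu_{n,t}\to\nu$ for $\Lambda$-almost every $t$. Choose $\gamma_n\to0$ so that $\Lambda$-almost every $t$ lies in $A_n$, and hence in $H_n$, for all large $n$. Proposition \ref{p:num} and lower semicontinuity give the upper bound for $A_n$. As $H_n\subseteq A_n$, it remains to prove the lower bound for $H_n$.

Let the pairs $(t_i,Y_i)$ be independent, each following the optimal coupling \eqref{eq:pot} of $\mu_i$ and $p_{x_i}$, with density $q_i$. Then $t\sim\Lambda$ and $(Y_i)$ has its true law. The variable $\zeta_i=c(t_i,Y_i)+\log q_i(t_i,Y_i)$ has mean $w_{x_i}(\mu_i)$.

We check that the variances of the $\zeta_i$ are bounded. The second marginal constraint shows that $\int e^a\,d\mu_i<\infty$, so we may shift the potentials to make this integral one. The same constraint then gives $0\le b\le h$. The first constraint and Jensen's inequality give $a\le E_{x_i}h$. Thus $\log q_i\le E_{x_i}h+h(Y_i)$. In the other direction, $P(\log q_i<-u)\le e^{-u}$, because $q_i$ is the density of the pair.

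So, with probability one for the pairs, $n^{-1}\sum_{i\le n}\zeta_i\to\bar w$ and $t\in H_n$ eventually. Let $\Lambda_Y$ be the conditional law of $t$ given the responses. On the first $n$ coordinates it has density $\prod_{i\le n}q_i(t_i,Y_i)$ relative to $\Lambda$. For $\gamma>0$, therefore,
\[
\int_{H_n}e^{-\sum_{i\le n}c(t_i,Y_i)}\,d\Lambda=\int_{H_n}e^{-\sum_{i\le n}\zeta_i}\,d\Lambda_Y
\ge e^{-n(\bar w+\gamma)}\,\Lambda_Y\Big(H_n\cap\Big\{\sum_{i\le n}\zeta_i\le n(\bar w+\gamma)\Big\}\Big).
\]
The last probability tends to one a.s., by Fubini's theorem and dominated convergence. Finally multiply by $\exp\{\sum_{i\le n}c(\theta^*(x_i),Y_i)\}$, which is $\exp\{n(\bar w-D(\nu))+o(n)\}$ a.s.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:inner}]
We construct a finite measure, which becomes the prior after normalization.

\emph{Step 1: continuous functions.} Fix $g\in\cC$ with $\kappa:=D(g)>0$. Choose $B>0$ and $\delta>0$ such that $\sup_xE_x[\omega_\delta+h1_{h>B}]\le\kappa/2$. For each $m$ there is a neighborhood $V_m$ of $\{x_1,\ldots,x_m\}$ with
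\begin{equation}\label{eq:V}
\#\{i: m<i\le n,\ x_i\in V_m\}\le\frac{\kappa(n-m)}{4B}\quad\text{for all }n>m.
\end{equation}
Indeed, $G$ has no atoms, so some closed neighborhood has $G$-measure below $\kappa/(8B)$. By assumption \ref{a:design} it satisfies \eqref{eq:V} for all $n$ beyond some $n_0$. Shrink it to exclude $x_{m+1},\ldots,x_{n_0}$.

Take continuous functions $\chi_1,\ldots,\chi_m$ with values in $[0,1]$, disjoint supports in $V_m$, and $\chi_i(x_i)=1$. The function $g+\sum_{i\le m}(t_i-g)\chi_i$ lies in $\cC$, equals $t_i$ at $x_i$ for $i\le m$, and equals $g$ outside $V_m$. Choose $\theta_{m,t}\in\Theta$ within $\delta/m$ of it in sup-norm. By compactness of $\cT^m$, the map $t\mapsto\theta_{m,t}$ can be taken measurable with finitely many values. Let $\Pi^m$ be the image under this map of the measure $m^{-2}\Lambda$ restricted to $H_m$. Put $r_{m,n}=\int L_n\,d\Pi^m$.

\emph{Step 2: comparing the components.} All statements in this step hold a.s. By \eqref{eq:omega} and the SLLN, $\sum_{i\le n}\omega_{\delta/n}(Y_i)=o(n)$. Lemma \ref{l:seq} therefore gives
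\begin{equation}\label{eq:diag}
r_{n,n}=e^{-nD(\nu)+o(n)} .
\end{equation}
For $i>m$, the logarithm of the $i$th factor of $L_n(\theta_{m,t})$ is at most
\[
\Big[\log\frac{f_{g(x_i)}}{f_{\theta^*(x_i)}}+\omega_\delta+h1_{h>B}\Big](Y_i)+B\,1\{x_i\in V_m\}.
\]
The bracket does not involve $m$ or $t$, and its averages converge to a limit that is at most $-\kappa/2$. Together with \eqref{eq:V} and \eqref{eq:diag}, this yields
\begin{equation}\label{eq:early}
r_{m,n}\le\exp\{-mD(\nu)-(n-m)\kappa/4+o(n)\}\quad\text{uniformly in }m\le n.
\end{equation}
If $n\le m\le e^{n^2}$, then $H_m\subseteq A_n$. These components contribute at most $e^{-nD(\nu)+o(n)}$ in total, and each of their functions has $\dist(\nu_{n,\theta},\nu)\le\gamma_n+\delta/n$. Next, there is a constant $C>0$ such that, for large $n$,
\begin{equation}\label{eq:crude}
\sup_{\theta\in\cC}L_n(\theta)\le\exp\Big\{\sum_{i\le n}h(Y_i)\Big\}\le e^{Cn}.
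\end{equation}
So the components with $m>e^{n^2}$ contribute at most $2e^{Cn-n^2}$.

Suppose $D(\nu)\le0$ and fix $\gamma\in(0,1)$. By \eqref{eq:diag} and \eqref{eq:early}, the components with $m\le(1-\gamma)n$ contribute at most $r_{n,n}e^{-\gamma\kappa n/4+o(n)}$. The functions in components with $(1-\gamma)n<m\le n$ satisfy $\dist(\nu_{n,\theta},\nu)\le\gamma_m+\delta/m+2\gamma$. This proves (a) for the measure $\sum_m\Pi^m$. If $D(\nu)>0$, the same bounds give $\sum_mr_{m,n}\le e^{o(n)}$, and (b) follows from \eqref{eq:diag}.

\emph{Step 3: full support.} When $D(\nu)=0$, the added mass must lose to a quantity that may tend to zero. By \eqref{eq:diag}, there are constants $\eta_n\to0$, with $0<\eta_n\le1/2$ and $n\eta_n\to\infty$, such that $r_{n,n}\ge e^{-nD(\nu)-n\eta_n}$ eventually, a.s.

By assumption \ref{a:min}, $\{\theta:D(\theta)>0\}$ is open and dense in $\cC$. So it contains a sequence $g_j\in\Theta$ that is dense in $\cC$. Each $L_n(g_j)$ decays exponentially a.s. Choose $N_j$ such that, with probability at least $1-2^{-j}$, we have $L_n(g_j)\le e^{-2n\eta_n}$ for all $n\ge N_j$. Give $g_j$ the mass $v_j=2^{-j}e^{-(C+1)N_j}$.

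Almost surely, only finitely many of these events fail, and for those $j$ the bound still holds for large $n$. When $n<N_j$, \eqref{eq:crude} gives $v_jL_n(g_j)\le2^{-j}e^{-n}$. Hence $\sum_jv_jL_n(g_j)\le e^{-2n\eta_n}$ eventually, a.s. This is $o(r_{n,n})$ if $D(\nu)\le0$, and it is at most one in any case. So (a) and (b) hold for $\sum_m\Pi^m+\sum_jv_j\delta_{g_j}$, which has support $\cC$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:avg}]
(a) The likelihood is proportional to $\exp\{-\sum_i(Y_i-\theta(x_i))^2/(2\sigma^2)\}$, which is at most one. Its prior integral is $e^{-O_P(n)}$, since the prior charges some sup-norm ball. The normal tail of $Z$ then shows that the posterior probability of $|Z|>M_n\sqrt n$ tends to zero in probability for every $M_n\to\infty$. Given $\theta_1$, the posterior of $Z$ is normal. The derivative of its log density,
\[
\sigma^{-2}\sum_{i\le n}g(x_i)\{Y_i-\theta(x_i)\}-Z,
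\]
therefore has posterior law $N(0,1+\sigma^{-2}\sum_ig(x_i)^2)$. So $\sum_ig(x_i)\{Y_i-\theta(x_i)\}$ is of order $\sqrt n$ under the posterior. Finally, $\sum_ig(x_i)\{Y_i-\theta^*(x_i)\}=O_P(\sqrt n)$.

(b) Let $\Psi(u)=\int\{\rho(y-u)-\rho(y)\}f(y)\,dy$, the KL divergence between $f$ and its translate by $u$. This function is differentiable and strictly convex, with minimum at $0$. For $\alpha,\beta>0$, let $\mu$ be the law on $\{-\alpha,\beta\}$ with mean zero, and let the $Y_i$ have density $p=f*\mu$. Then $\theta^*$ is the constant $t$ that minimizes $\int\Psi(t-s)\,\mu(ds)$. It is zero exactly when $\Psi'(\alpha)/\alpha=\Psi'(-\beta)/(-\beta)$.

If this held for all $\alpha,\beta$, then $\Psi$ would be quadratic. Up to a constant, $\Psi$ is the convolution of $f$ with $\rho(-\,\cdot)$. The density $f$ has exponential tails, so $\hat f$ is smooth with bounded derivatives, and by assumption it has no zeros. The Fourier transform of the tempered distribution $\rho$ would then be supported at the origin. So $\rho$ would be a polynomial of degree at most two, and $f$ would be normal. We may therefore fix $\alpha,\beta$ with $\theta^*\ne0$.

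Let $\theta_1=0$ with probability $1/2$, which puts $\theta^*$ in the support of $\theta_1+Z$. Otherwise, draw $m$ with probability proportional to $m^{-2}$. Let $\theta_1$ be a continuous function with values in $[-\alpha,\beta]$ whose values at $x_1,\ldots,x_m$ are i.i.d.\ from $\mu$. Given $m=n$ and $Z=z$, the working density of the data is $\prod_ip(Y_i-z)$. By convexity of KL divergence, $\mathrm{KL}(p\,\|\,p(\cdot-z))\le\Psi(z)$. Restricting to small $|z|$ and using Jensen's inequality and the SLLN, we obtain \eqref{eq:rich}.

Fix $u\in\mathbb R$ and $\gamma>0$, and write $\mathrm i=\sqrt{-1}$. By Hoeffding's inequality, lemma \ref{l:test} applies to the event
\[
\Big|\frac1n\sum_{j\le n}\big\{e^{\mathrm iuY_j}-\hat f(u)e^{\mathrm iu\theta(x_j)}\big\}\Big|>\gamma .
\]
We have $n^{-1}\sum_je^{\mathrm iuY_j}\to\hat f(u)\hat\mu(u)$ a.s., and $\hat f(u)\ne0$. So the posterior mean of $|n^{-1}\sum_je^{\mathrm iu\theta(x_j)}-\hat\mu(u)|$ tends to zero a.s. By Fubini's theorem and dominated convergence, the same holds after integration against $e^{-u^2}du$. By L\'evy's continuity theorem, the empirical law of the $\theta(x_j)$ concentrates at $\mu$ in the weak topology. These values lie within $\alpha+\beta$ of one another, so their average concentrates at the mean of $\mu$, which is zero.
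\end{proof}

\begin{proof}[Proof of theorem \ref{thm:gp}]
We first verify \eqref{eq:rich} for $\vartheta=(\theta,\sigma)$. For small $\delta>0$, restrict to
\[
\|m-m_0\|_\infty\le\delta,\qquad |a-s|\le\delta,\qquad\sigma\le\delta,\qquad\lambda\le\delta n^{-1/d}.
\]
This set has prior mass $e^{-o(n)}$. Let $\Sigma$ be the covariance matrix of $(W(x_i/\lambda))_{i\le n}$. By the separation of the design points, the absolute off-diagonal entries in each row sum to at most $C\delta^{d+1}\le\delta$. So the eigenvalues of $\Sigma$ lie in $[1-\delta,1+\delta]$.

Given $(m,a,\lambda,\sigma)$, the working law of ${\bf Y}$ is $N({\bf m},a^2\Sigma)$ convolved with the law of a vector ${\bf e}$ of independent ALD errors, where ${\bf m}=(m(x_i))_{i\le n}$. By Jensen's inequality, its log density is at least
\[
-\frac n2\log\{2\pi a^2(1+\delta)\}-\frac{E_{\bf e}\|{\bf Y}-{\bf m}-{\bf e}\|^2}{2a^2(1-\delta)} .
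\]
Here $E_{\bf e}\|{\bf Y}-{\bf m}-{\bf e}\|^2\le(1+\delta)\sum_i(Y_i-m_0(x_i))^2+C\delta n$. By the SLLN, the displayed quantity is eventually at least the true log density minus $C'\delta n$, with $C'$ free of $\delta$. This proves \eqref{eq:rich}.

Fix $\gamma>0$ and put $\pi_K=\min(\tau,1-\tau)e^{-K/\gamma}$. Choose $K$ so large that a $N(0,s^2)$ variable exceeds $K$ in absolute value with probability below $\pi_K/2$. Let $N_n=\#\{i\le n:|Y_i-m_0(x_i)|>K\}$. Then $N_n\le n\pi_K/2$ eventually, a.s. Under the working model with $\sigma>\gamma$, each $i$ is counted in $N_n$ with probability at least $\pi_K$, wherever $\theta(x_i)$ lies. So Hoeffding's inequality and lemma \ref{l:test}, applied to $\{\sigma>\gamma,\ N_n\le n\pi_K/2\}$, give $\Pi_n(\sigma>\gamma)\to0$ a.s.

Under the working model, the variables $\rho_\tau(Y_i-\theta(x_i))/\sigma$ are i.i.d.\ standard exponential. Lemma \ref{l:test} therefore also applies to $\{\sum_i\rho_\tau(Y_i-\theta(x_i))>2n\sigma\}$. Since $\rho_\tau(u)\ge\min(\tau,1-\tau)|u|$, taking $\gamma=\epsilon\min(\tau,1-\tau)/2$ completes the proof.
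\end{proof}

\end{document}
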